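# Enlarged sieve support: the size of the gain and the crossover exponent $2+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enlarging the simplex by a factor $1+\varepsilon$ is a standard way to strengthen the Maynard–Tao sieve, with $\varepsilon$ chosen by numerical search. We determine what this enlargement gains in large dimension $k$. The enlarged constant $M_{k,\varepsilon}$ exceeds $M_k$ when $\varepsilon$ is below a threshold of order $k^{-(1-1/\sqrt2)}/\log k$, and falls short of it above that order. The best $\varepsilon$ and the largest possible gain both have this same order. Consequently the crossover dimension is of order $(\varepsilon\log(1/\varepsilon))^{-(2+\sqrt2)}$. This proves Roeling's crossover conjecture in a sharp form.

---

Let $\mathcal R_k=\{t\in[0,\infty)^k:\sum t_i\le1\}$. For $0\le\varepsilon<1$ put
$$
M_{k,\varepsilon}=\sup_F\ \frac{\sum_{i=1}^k\int_{(1-\varepsilon)\mathcal R_{k-1}}\left(\int_0^\infty F\,dt_i\right)^2dt_{-i}}{\int F^2},\tag{1}
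$$
where $F\ne0$ is square-integrable and supported on $(1+\varepsilon)\mathcal R_k$, and $t_{-i}$ omits the $i$th coordinate. Then $M_k=M_{k,0}$ is Maynard's constant [1]. Polymath introduced the parameter $\varepsilon$ and showed that, if $M_{k,\varepsilon}>4m$, every admissible $k$-tuple has infinitely many translates containing $m+1$ primes. Their prime gap bound $246$ rests on $M_{50,1/25}>4$ [2, Theorems 3.12 and 3.13].

The enlargement has a cost, because the outer integral in (1) shrinks as the support grows. Known estimates say little about the balance. Polymath proved
$$
M_k=\log k+O(1)\tag{2}
$$
[2, Theorem 3.9(xi) and Corollary 6.4], and Roeling [3] and Lewulis [4] have sharpened the lower bound. The upper bound $M_{k,\varepsilon}\le\frac{k}{k-1}\log(2k-1)$ leaves room for a gain of constant size. Its refinement implies $M_{k,\varepsilon}<M_k$ only once $k\ge\exp(C/\varepsilon)$ [2, Proposition 6.5 and Remark 6.6].

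Numerically, Lewulis observed that the best $\varepsilon$ is close to zero for large $k$. Roeling compared certified lower bounds for the two constants and saw their difference change sign at a dimension $k^*(\varepsilon)$. He conjectured that the exact constants also cross, with $\varepsilon k^*(\varepsilon)\to\infty$ as $\varepsilon\to0$, and found the data compatible with $k^*/(\log k^*)^p\propto1/\varepsilon$.

Here we ask how much the enlargement can gain in dimension $k$, and for which $\varepsilon$. The gain turns out to be a negative power of $k$, far below the uncertainty in either constant. We therefore compare the two extremal problems directly.

## Boundary-layer overview

The following picture is heuristic, and the proofs are in Methods. Put
$$
L=\log k,\qquad c=\frac1{kL},\qquad \beta(y)=\frac{\log(1+y/c)}{L}.
$$
An extremizer $F$ is coupled to its normalized marginal $G$ by integration over one coordinate. Coordinates below $y$ carry a fraction $\beta(y)$ of this coupling. At distance about $\varepsilon$ from the boundary, the Euler–Lagrange equations therefore reduce to $G=\beta F$ and $F=\beta G+p$, where $\beta=\beta(\varepsilon)$ and $p$ is a source from the interior.

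A layer carrying both $F$ and $G$ raises the quotient by the relative amount $p^2/(1-\beta^2)$ per unit width. By homogeneity this amount is $1$. A layer carrying only $F$ raises it by $p^2=1-\beta^2$. The enlargement replaces a layer of the first kind, of width $\varepsilon$, by a layer of the second kind, of width $2\varepsilon$. The net relative change is $\varepsilon(1-2\beta^2)$, which vanishes at $\beta=1/\sqrt2$.

## The gain from enlarged support obeys an explicit law

**Theorem 1.** *Fix $\theta\in(0,1)$ and let $k$ be large in terms of $\theta$. Uniformly for $0<\varepsilon\le k^{-\theta}$,*
$$
\boxed{M_{k,\varepsilon}-M_k=\varepsilon\left(\log k-\frac{2\log^2(1+\varepsilon k\log k)}{\log k}+O_\theta(1)\right).}
$$
*For $k^{-\theta}\le\varepsilon<1$,*
$$
-\varepsilon M_k\le M_{k,\varepsilon}-M_k\le-(1-4\theta)\,\varepsilon M_k .
$$

## The crossover has exponent $2+\sqrt2$

The bounded error term locates the change of sign to within a constant factor. Define
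$$
\varepsilon_k=\frac{k^{-(1-1/\sqrt2)}}{\log k},\qquad K(\varepsilon)=\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{-(2+\sqrt2)}.
$$

**Corollary 2.** *There are absolute constants $c_1,\dots,c_4>0$ with the following properties.*

1. *For large $k$, we have $M_{k,\varepsilon}>M_k$ if $0<\varepsilon\le c_1\varepsilon_k$, and $M_{k,\varepsilon}<M_k$ if $c_2\varepsilon_k\le\varepsilon<1$.*
2. *For large $k$, we have $\sup_\varepsilon M_{k,\varepsilon}-M_k\asymp\varepsilon_k$. Every $\varepsilon$ that achieves at least half of this gain satisfies $\varepsilon\asymp\varepsilon_k$.*
3. *For small $\varepsilon$, we have $M_{k,\varepsilon}>M_k$ if $2\le k\le c_3K(\varepsilon)$, and $M_{k,\varepsilon}<M_k$ if $k\ge c_4K(\varepsilon)$.*

Thus every fixed enlargement eventually loses, and $k^*(\varepsilon)\asymp K(\varepsilon)$. The conjecture of [3] follows. The scaling $k^*/(\log k^*)^p\asymp1/\varepsilon$ fails for the exact constants, whatever the value of $p$.

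The crossovers estimated in [3] already lie close to the curve $\varepsilon=\varepsilon_k$. They come from differences of lower bounds, so the comparison is only illustrative.

| $1/\varepsilon$ | Estimated crossover $k$ | $1/\varepsilon_k$ at that $k$ |
|---|---|---|
| 12 | 53.7 | 12.8 |
| 16 | 80.7 | 15.9 |
| 25 | 155–192 | 22.1–24.5 |

## Discussion

A suitable enlargement strictly improves the variational constant in every dimension, but by no more than $O(k^{-0.29})$. No choice $\varepsilon=\varepsilon(k)$ can therefore change any term in an expansion of $M_k$ in powers of $1/\log k$. This justifies setting $\varepsilon=0$ in asymptotic work such as [3, 4].

The result has limits. It gives no new numerical prime gap, and it does not cover the supports in [5], which use equidistribution beyond Bombieri–Vinogradov. We do not prove that the sign changes only once inside the stated window, and we do not determine the constants. A formal calculation, which we have not proved, places the best $\varepsilon$ at $\log(1+2\varepsilon kM_k)=M_k/\sqrt2$. With $M_{50}\approx3.943$ this gives $\varepsilon\approx1/26$, close to Polymath's choice.

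Several tools are borrowed. The eigenfunction equation appears in [1], and the Cauchy–Schwarz weight $v+c$ is adapted from [2, Section 6]. Lemma 3 follows the binding arguments of many-body theory [6]. Lemma 4 is a version of the pull-through formula of quantum field theory [7], and (14) is a finite-difference Pohozaev identity [8]. The versions we need are proved below. The only sieve result we quote is (2).

## Methods

### 1. Variational formulation

For $0<A\le B$, let $\lambda_k(A,B)$ be the supremum (1) with $A,B$ in place of $1-\varepsilon,1+\varepsilon$. In particular $\lambda_1(A,B)=B$. This function is nondecreasing in $A$ and $B$ and homogeneous of degree one. We may therefore define $D(\eta)\in[0,1]$ by
$$
\lambda_k(1-\eta,1)=(1-\eta D(\eta))M_k .
$$
With $\eta=2\varepsilon/(1+\varepsilon)$, homogeneity gives
$$
M_{k,\varepsilon}-M_k=\varepsilon M_k\,(1-2D(\eta)).\tag{3}
$$
We shall prove that $D(\eta)=\beta(\eta)^2+O(1/L)$ for $\eta\le k^{-\theta}$.

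Let $\mathcal H_n$ be the space of real symmetric functions in $L^2([0,1]^n)$, extended by zero. Write $S=\sum t_i$ and $d=1-S$, and let $P_s$ be multiplication by $\mathbf 1_{S\le s}$. For $U\in\mathcal H_n$, $W\in\mathcal H_{n-1}$ and bounded $h$, set
$$
(a_vU)(\omega)=\sqrt n\,U(\omega,v),\qquad a(h)=\int_0^1h(v)a_v\,dv,\qquad (a^*(h)W)(t)=\frac1{\sqrt n}\sum_ih(t_i)W(t_{-i}).
$$
Put $a=a(1)$. The operator $a^*(h)$ is the adjoint of $a(h)$, the $a_v$ commute, and
$$
a_vP_s=P_{s-v}a_v,\qquad a_va^*(h)=a^*(h)a_v+h(v),\qquad \int_0^1 h(v)\|a_vU\|^2dv=\int U^2\sum_ih(t_i).\tag{4}
$$
Consequently
$$
\|a(h)U\|\le\sqrt n\,\|h\|_2\|U\|,\qquad \|a^*(h)W\|^2=\|a(h)W\|^2+\|h\|_2^2\|W\|^2.\tag{5}
$$
For $U\in\mathcal H_k$ supported on $\mathcal R_k$, the numerator defining $\lambda_k(A,1)$ is $\|P_AaU\|^2$.

### 2. Structure of the extremizers

Fix $A\in(0,1]$. Write $\lambda_n=\lambda_n(A,1)$, $\lambda=\lambda_k$, $\sigma=\sqrt\lambda$ and $\hat a=a/\sigma$. Call a function *monotone* if it is nonnegative and nonincreasing in each variable.

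**Lemma 3 (Monotone extremizers).** *For $k\ge2$ we have $\lambda_k>\lambda_{k-1}$. There are monotone unit vectors $F\in\mathcal H_k$ and $G\in\mathcal H_{k-1}$ with*
$$
F=P_1\hat a^*G,\qquad G=P_A\hat aF.\tag{6}
$$

*Proof.* We use induction, starting from the constant extremizer in dimension one. Let $F'$ be the monotone unit extremizer in dimension $k-1$. With $r=1-v/A$, the function
$$
\Phi(v,\omega)=v^{-1}\mathbf 1_{[\delta^2,\delta]}(v)\,r^{-(k-1)/2}F'(\omega/r)
$$
is supported on $\mathcal R_k$. The terms $i\ge2$ of its numerator sum to $\lambda_{k-1}(\|\Phi\|^2-A^{-1}\log(1/\delta))$. The term $i=1$ is $(\|P_AF'\|^2+o(1))\log^2(1/\delta)$ as $\delta\to0$, and $P_AF'\ne0$. Hence $\lambda_k>\lambda_{k-1}$.

The numerator is the quadratic form of $T=\sum T_i$ on $L^2(\mathcal R_k)$, where $T_iU=\mathbf 1_{S-t_i\le A}\int U\,dt_i$. This operator is positive semidefinite and preserves symmetric monotone functions. For bounded $U$ we have $|T^jU|\le\|U\|_\infty T^j1$, so $\lambda=\|T\|$ lies in the support of the spectral measure of $1$. Thus $U_j=T^j1/\|T^j1\|$ satisfies $(T-\lambda)U_j\to0$.

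The cutoff $\chi=\mathbf 1_{t_1\le\delta}$ commutes with $\sum_{i\ge2}T_i$, which has norm at most $\lambda_{k-1}$. Also $\|\chi T_1\|\le\sqrt\delta$. Therefore
$$
(\lambda_k-\lambda_{k-1})\|\chi U_j\|\le\sqrt\delta+o(1).
$$
Monotonicity gives $U_j^2\le1/\prod t_i$, and Helly's selection theorem gives a subsequence converging almost everywhere. By these two bounds and symmetry, it converges in $L^2$. Let $F$ be the limit and put $G=P_A\hat aF$. ∎

Write $\mathbb E_F,\mathbb P_F$ and $\mathbb E_G,\mathbb P_G$ for expectation and probability under the densities $F^2$ and $G^2$. For $\mathbf v=(v_1,\dots,v_n)$ put $|\mathbf v|=\sum v_j$ and $F_{\mathbf v}=a_{v_1}\cdots a_{v_n}F$, and define $G_{\mathbf v}$ likewise. By (6),
$$
\gamma(v)=\sigma^{-1}\langle G,a_vF\rangle
$$
is a probability density on $[0,1]$.

**Lemma 4 (Freezing coordinates).** *For almost every $\mathbf v$,*
$$
F_{\mathbf v}=P_{1-|\mathbf v|}\Bigl(\hat a^*G_{\mathbf v}+\sigma^{-1}\sum_jG_{\mathbf v_{-j}}\Bigr),\qquad G_{\mathbf v}=P_{A-|\mathbf v|}\hat aF_{\mathbf v}.\tag{7}
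$$
*Moreover $\|G_{\mathbf v}\|\le\|F_{\mathbf v}\|\le\prod_j(\sigma v_j)^{-1}$ and $\gamma(v)\le\mathbb P_G(d\ge v)/(\lambda v)$.*

*Proof.* Equation (7) follows from (4) and (6). Let $V=|\mathbf v|\le1$. Since $A-V\le(1-V)A$, homogeneity and Lemma 3 give $\|P_{A-V}\hat aP_{1-V}\|^2\le1-V$ on $\mathcal H_{k-n}$. Hence $\|G_{\mathbf v}\|\le\sqrt{1-V}\,\|F_{\mathbf v}\|$ and
$$
\sigma V\|F_{\mathbf v}\|\le\sum_j\|P_{1-V}G_{\mathbf v_{-j}}\|.
$$
By induction on $n$, the right side is at most $\sigma V\prod_j(\sigma v_j)^{-1}$. The case $n=1$, with $a_vF=P_{1-v}a_vF$, gives the bound on $\gamma$. ∎

From now on $\theta\in(0,1)$ is fixed, $k$ is large, and implied constants may depend on $\theta$. We assume $A\ge1-1/(\theta L)$, so that $\lambda=L+O(1)$ by (2). Cauchy–Schwarz applied to (6) gives the pointwise bound
$$
\lambda G^2\le\log(1+d/c)\int_0^d(v+c)(a_vF)^2\,dv.\tag{8}
$$

**Lemma 5 (Weight of small coordinates).** *For $c\le y\le1/L$, we have $\int_0^y\gamma\ge\beta(y)-O(1/L)$.*

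*Proof.* Put $z=L\,\mathbb E_Gd\in[0,L]$. Divide (8) by the logarithm and integrate. Since $x\mapsto1/\log(1+x/c)$ is convex, Jensen's inequality gives
$$
\lambda\le\log(1+kz)\,(\mathbb E_FS+1/L).
$$
By (4), (6) and Lemma 4,
$$
\mathbb E_FS=\langle G,\hat aSF\rangle=\mathbb E_GS+\int v\gamma(v)\,dv\le1-z/L+1/\lambda.
$$
Using $\log(1+kz)\le L+\log(1+z)$, we find $z\le\log(1+z)+O(1)$, so $z=O(1)$. Lemma 4 and Jensen's inequality now give
$$
\int_y^1\gamma\le\frac1\lambda\mathbb E_G\log\Bigl(1+\frac dy\Bigr)\le\frac1\lambda\log\Bigl(1+\frac z{Ly}\Bigr)\le1-\beta(y)+O(1/L).\qquad∎
$$

Let $\nu(x)=\#\{i:t_i>x\}$. Let $\mathcal T$ be the set of points, in $\mathcal R_k$ or $\mathcal R_{k-1}$, for which $\nu(x)\le(1+1/L)/(\lambda x)$ whenever $0<x\le L^{-5}$.

**Lemma 6 (Typical points).** *Both $\mathbb P_F(\mathcal T^c)$ and $\mathbb P_G(\mathcal T^c)$ are at most $k^{-20}$. On $\mathcal T$, for $y\le L^{-5}$ and $x\le L^{-7}$,*
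$$
\sum_i\min(t_i,y)\le\beta(y)+O(1/L),\qquad \sum_{t_i>x}\sqrt{x(t_i+c)}\ll1/L.\tag{9}
$$

*Proof.* Put $m=1/(\lambda x)$. The $n$th factorial moment of $\nu(x)$ under $F^2$ is $\int_{(x,1]^n}\|F_{\mathbf v}\|^2d\mathbf v\le m^n$, and the same bound holds under $G^2$. Thus $\mathbb E(1+s)^{\nu(x)}\le e^{sm}$, and $\mathbb P(\nu(x)>(1+s)m)\le e^{-s^2m/3}$ for $0<s\le1$.

Take $s=1/(3L)$, so that $s^2m\gg L^2$. Apply a union bound over the $O(L^2)$ points $x=(1+s)^j/(k\lambda)\le L^{-5}$ with $j\ge0$. Since $\nu$ is nonincreasing and at most $k$, the first claim follows.

The first sum in (9) equals $\int_0^y\nu$. Bound $\nu$ by $k$ below $c$, and use the definition of $\mathcal T$ above $c$. For the second sum, use $\nu(u)\le1/u$ above $L^{-5}$ to get
$$
\sum_{t_i>x}\sqrt{t_i}=\sqrt x\,\nu(x)+\int_x^1\frac{\nu(u)}{2\sqrt u}\,du\ll\frac1{L\sqrt x}+L^{5/2}.
$$
Finally, $\nu(x)^2\le k\nu(x)\ll k/(Lx)$ gives $\sqrt{xc}\,\nu(x)\ll1/L$. ∎

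### 3. Truncating the simplex extremizer

In this section $A=1$, so $\lambda=M_k$. For $0<\eta<1$ put
$$
P=P_{1-\eta},\qquad I=\{1-\eta<S\le1\},\qquad f=\|\mathbf 1_IF\|^2,\qquad g=g(\eta)=\|\mathbf 1_IG\|^2.
$$
Since $a$ lowers $S$, equation (6) gives $\mathbf 1_IG=\mathbf 1_I\hat a\mathbf 1_IF$ and $PF=P\hat a^*PG$. Hence
$$
\langle\mathbf 1_IF,\hat a^*PG\rangle=f-g\ge0.\tag{10}
$$
For $\eta\le L^{-5}$, integrating (8) over $I$ and applying Lemma 6 gives
$$
g\le\frac{L\beta(\eta)}\lambda\,\mathbb E_F\Bigl[\mathbf 1_I\Bigl(\sum_i\min(t_i,\eta)+kc\Bigr)\Bigr]\le\bigl(\beta(\eta)^2+O(1/L)\bigr)f+k^{-19}.\tag{11}
$$

Let $\rho$ be the density of $d$ under the measure $\mathbf 1_{\mathcal T}G^2$, and let $H(X)$ be its essential supremum on $[0,X]$.

**Lemma 7 (Boundary density).** *We have $H(L^{-5})\ll L^6$, and $H(X)\ll g(2X)/X$ for $X\le k^{-\theta}$.*

*Proof.* Let $J\subset[0,X]$ be measurable and let $\delta\le X\le L^{-5}$. Translating $t_i$ by $\delta$ and using monotonicity gives
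$$
\mathbb E_G\Bigl[\mathbf 1_J(d)\sum_i(t_i-\delta)_+\Bigr]=\sum_i\int\mathbf 1_J(d-\delta)\,t_i\,G(t+\delta e_i)^2dt\le\mathbb P_G(d\in J+\delta).
$$
By (9), the left side is at least $(1-\beta(X)-O(1/L))\int_J\rho$. The average of the right side over $\delta\in[0,X]$ is at most $|J|\,g(2X)/X$. The factor $1-\beta(X)-O(1/L)$ exceeds $1/L$ at $X=L^{-5}$, and it is $\gg1$ for $X\le k^{-\theta}$. ∎

The quantity $f-g$ is the cost of cutting both $F$ and $G$ at depth $\eta$. The next lemma says that this is asymptotically no more than the cost of rescaling them.

**Lemma 8 (Cost of truncation).** *For $k^{-2}\le\eta\le k^{-\theta}$, we have $f\ll\eta$ and $f-g\le(1+O(1/L))\eta$.*

*Proof. Step 1: an exact identity.* Put $w=\eta^{1/3}$, $\xi(v)=(v-w)_+$ and $\Xi=\sum_i\xi(t_i)$. Define
$$
(RU)(t)=\sum_i\xi(t_i)U(t+\eta e_i),\qquad Y=\hat a^*RG+\sigma^{-1}a^*(\xi)G.
$$
Substituting (6) into $RF$ gives $RF=PY$. Direct integration gives $aRF=RaF+a(\xi(\cdot-\eta))F$. Therefore
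$$
\langle F,Y\rangle=\langle G,RG\rangle+\int\xi(v)\gamma(v)\,dv,\tag{12}
$$
$$
\langle PF,Y\rangle=\langle G,\hat aRF\rangle=\langle G,RG\rangle+\int\xi(v-\eta)\gamma(v)\,dv.\tag{13}
$$
Subtract (13) from (12) and apply Lemma 5:
$$
\langle\mathbf 1_IF,Y\rangle=\int\bigl(\xi(v)-\xi(v-\eta)\bigr)\gamma(v)\,dv\le\eta\bigl(1-\beta(w)+O(1/L)\bigr).\tag{14}
$$

Let $E=\Xi PG-RG$. This function is supported on $\{d\ge\eta\}$, and it is nonnegative by monotonicity. From $\Xi a^*=a^*\Xi+a^*(\xi)$ we obtain
$$
\Xi\,\hat a^*PG\le Y+\hat a^*E .
$$
On $I\cap\mathcal T$, (9) gives $\Xi\ge1-\beta(w)-O(1/L)\gg1$. Also $\hat a^*PG\le F$ on $I$, so $\mathcal T^c$ contributes at most $k^{-20}$ to (10). Pairing the last display with $\mathbf 1_IF$ and using (14) yields
$$
f-g\le(1+O(1/L))\eta+O\bigl(\langle\mathbf 1_IF,\hat a^*E\rangle\bigr).\tag{15}
$$

*Step 2: the error term.* We have
$$
\langle\mathbf 1_IF,a^*E\rangle=\iint\mathbf 1_I(\omega,v)\,E(\omega)\,(a_vF)(\omega)\,dv\,d\omega .
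$$
Put $x=S(\omega)+v-1+\eta\in(0,\eta]$, so that $v=x+d(\omega)-\eta\ge x$. Let $\phi(y)=2\sqrt{\eta/(y+c)}$. Apply Cauchy–Schwarz with the weight $\sqrt{x(v+c)}$, whose reciprocal has $x$-integral at most $\phi(d-\eta)$. Together with Lemma 6, this gives
$$
\langle\mathbf 1_IF,\hat a^*E\rangle^2\le\frac1\lambda\,\mathbb E_F\Bigl[\mathbf 1_I\sum_{t_i>x}\sqrt{x(t_i+c)}\Bigr]\int E^2\phi(d-\eta)\ll\frac{f+\eta}{L^2}\int E^2\phi(d-\eta),
$$
where $x=S-1+\eta$ inside the expectation.

On $\{d\ge\eta\}$, Cauchy–Schwarz, $\Xi\le1$ and monotonicity give
$$
E^2\le\sum_i\xi(t_i)\bigl(G(t)-G(t+\eta e_i)\bigr)^2\le\sum_i\xi(t_i)\bigl(G(t)^2-G(t+\eta e_i)^2\bigr).
$$
Translate the negative terms and use $\sum_i\xi(t_i-\eta)\ge\Xi-\eta/w$. Then
$$
\int E^2\phi(d-\eta)\le\mathbb E_G\bigl[(\phi(d-\eta)-\phi(d))\mathbf 1_{d\ge\eta}\bigr]+\frac\eta w\,\mathbb E_G\phi(d).
$$
As $\phi\le k$, the set $\mathcal T^c$ is negligible here. On $\mathcal T$ there are three contributions.

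- In the first expectation, the range $d\le\sqrt\eta$ contributes at most $H(\sqrt\eta)\int_0^\eta\phi\le4\eta H(\sqrt\eta)$.
- For $d>\sqrt\eta$ the integrand is $O((\eta/d)^{3/2})$. By Lemma 7, this range contributes $O(L^6\eta^{5/4}+L^{15/2}\eta^{3/2})=O(\eta)$.
- By the same lemma, the last term is $O(L^6\eta^{3/2}/w)=O(\eta)$.

Thus (15) becomes
$$
f-g\le\eta+O\Bigl(L^{-1}\sqrt{(f+\eta)\,\eta\,(1+H(\sqrt\eta))}\Bigr).\tag{16}
$$

*Step 3: iteration.* By (11), $f\ll f-g+\eta$. Hence (16) implies
$$
g\le f\ll\eta\bigl(1+L^{-2}H(\sqrt\eta)\bigr).
$$
Suppose that $H(k^{-\theta})\ll_\theta L^j$ for every $\theta\in(0,1)$, where $j\ge2$. Apply the last display with $\eta=2k^{-\theta}\le k^{-\theta/2}$, and then apply Lemma 7. This gives the same statement with $j-2$ in place of $j$. It holds for $j=6$ by Lemma 7, and hence for $j=0$. Therefore $f\ll\eta$, and (16) completes the proof. ∎

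**Proposition 9.** *For $0<\eta\le k^{-\theta}$, we have $D(\eta)\le\beta(\eta)^2+O(1/L)$. For all $k\ge2$ and $\eta\in(0,1)$, we also have $D(\eta)\le k^2\eta/M_k$.*

*Proof.* Testing with $F$ gives $\lambda_k(1-\eta,1)\ge\lambda(1-g)$, so $\eta D\le g$. Unweighted Cauchy–Schwarz gives $g\le k\eta f/\lambda$. Monotonicity and rescaling give $1-f\ge(1-\eta)^k$, so $f\le k\eta$. This proves the second claim, and also the first when $\eta\le k^{-2}$.

For larger $\eta$ we may assume $f>0$, since otherwise $D=0$. Test the adjoint operator on $PG$. By (10) and Cauchy–Schwarz,
$$
1-\eta D\ge\frac{\|P_1\hat a^*PG\|^2}{\|PG\|^2}\ge\frac{1-f+(f-g)^2/f}{1-g}=1-\frac gf\cdot\frac{f-g}{1-g}.
$$
Now apply (11) and Lemma 8. ∎

### 4. Extending the enlarged-support extremizer

In this section
$$
A=1-\eta,\qquad \eta\le\frac1{\theta L},\qquad 0<y\le\min(\eta,k^{-\theta}),\qquad\beta=\beta(y).
$$
Our aim is $D(\eta)\ge\beta^2-O(1/L)$, so we may assume $\beta^2\ge1/L$. Then $y\ge c$, and $1-\beta\gg1$.

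Let $N$ be the least integer with $\beta^{2N}\le1/L$. We have $N\le2$ if $\beta^2\le L^{-1/2}$, and $N\ll\log L$ otherwise. In both cases
$$
N^2/\beta^2\ll L.\tag{17}
$$

We produce approximate extremizers by integrating out small coordinates. Put
$$
b=\sigma^{-1}a(\mathbf 1_{[0,y]}),\qquad F_n=b^nF,\qquad G_n=b^nG,\qquad \mu_n=\|G_n\|^2.
$$
The functions $F_n$ and $G_n$ are nonnegative, with supports in $\{S\le1\}$ and $\{S\le A\}$ respectively. Their defect is
$$
\begin{aligned}
Q_n&=\|F_n\|^2+\|G_n\|^2-2\langle G_n,\hat aF_n\rangle\\
&=\|F_n-P_1\hat a^*G_n\|^2+\bigl(\mu_n-\|P_1\hat a^*G_n\|^2\bigr).
\end{aligned}\tag{18}
$$
The last bracket is nonnegative by Lemma 3.

**Lemma 10 (Approximate extremizers).** *For $0\le n\le2N$,*
$$
\frac{\mu_{n+1}}{\mu_n}\ge\beta^2-O(\beta/L),\qquad Q_n\ll\frac{N^2y}{L^2\beta^2}\,\mu_n .
$$

*Proof.* Split nonnegative functions $h_1,\dots,h_n$ at the point $c$. Use Lemma 4 for the parts above $c$ and (5) for the parts below. For $U=F$ or $G$ this gives
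$$
\|a(h_1)\cdots a(h_n)U\|\le\prod_j\Bigl(\sqrt k\,\|h_j\mathbf 1_{[0,c]}\|_2+\int_c^1\frac{h_j(v)}{\sigma v}\,dv\Bigr).
$$
Put $b'=\sigma^{-1}a(v\mathbf 1_{[0,y]})$. For some $\bar\beta=\beta+O(1/L)$ we obtain
$$
\|G_n\|\le\bar\beta^{\,n},\qquad\|b'F_{n-1}\|\ll(y/L)\bar\beta^{\,n-1}.
$$

Consider the symmetric bilinear form associated with (18). For $|\mathbf v|\le|\mathbf w|$, equation (7) shows that its value on the pairs $(F_{\mathbf v},G_{\mathbf v})$ and $(F_{\mathbf w},G_{\mathbf w})$ is $\sigma^{-1}\sum_j\langle F_{\mathbf w},G_{\mathbf v_{-j}}\rangle$. Integrate over $\mathbf v,\mathbf w\in[0,y]^n$. The $j$th term is nonnegative and independent of $v_j$, and $v_j\le|\mathbf w|$. Hence
$$
Q_n\le\frac{2n^2}{\lambda}\langle b'F_{n-1},G_{n-1}\rangle\ll\frac{n^2y}{L^2}\bar\beta^{\,2n-2}\qquad(n\ge1),\tag{19}
$$
while $Q_0=0$.

Lemma 5 gives $\|F_1\|\ge\langle G,F_1\rangle\ge\beta-O(1/L)$. By (18) and (19),
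$$
\sqrt{\mu_1}\ge\|F_1\|-\sqrt{Q_1}\ge\beta-O(1/L).
$$
Next, (5) gives
$$
\mu_{n+1}^2=\langle G_n,b^*G_{n+1}\rangle^2\le\mu_n\bigl(\mu_{n+2}+(y/\lambda)\mu_{n+1}\bigr).
$$
The ratio $\mu_{n+1}/\mu_n$ therefore falls by at most $y/\lambda$ at each step. Since $\mu_0=1$ and $Ny\le\beta$, the first claim follows. With (17) it implies $\mu_n\gg\bar\beta^{\,2n}$, and (19) gives the second. ∎

**Proposition 11.** *If $\eta\le1/(\theta L)$ and $0<y\le\min(\eta,k^{-\theta})$, then $D(\eta)\ge\beta(y)^2-O(1/L)$.*

*Proof.* Write $D=D(\eta)$. We may assume $D\le\beta^2$. Put
$$
u=\frac{\eta(1-D)}{1-\eta D},\qquad u'=\frac{\eta D}{1-\eta D}.
$$
Then $\lambda_k(A,A)=(1-u)\lambda$ and $\lambda_k(1,1)=(1+u')\lambda$. By Lemma 3, these values also bound the corresponding constants in lower dimensions. Moreover $u\gg\eta$ and $u'\ll1/L$.

For a sufficiently large constant $C$, set
$$
q=\beta^2-\frac{C\beta}L>0,\qquad e=\frac{CN^2\eta}{L^2\beta^2},\qquad\delta=\sqrt{e/u}.
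$$
Lemma 10 gives $(1-u')\mu_{n+1}\ge q\mu_n$ and $Q_n\le e\mu_n$ for $n\le2N$. By (17), $e\ll\eta/L$ and $\delta\ll N/(L\beta)\ll L^{-1/2}$.

With $I=\{A<S\le1\}$, define
$$
p_n=\mathbf 1_IF_n,\qquad m_n=\|p_n\|^2,\qquad j_n=\langle p_n,\hat a^*G_n\rangle,\qquad s_n=2j_n-m_n .
$$
The two lines of (18) give, respectively,
$$
\|P_A\hat a^*G_n\|^2\ge\mu_n-Q_n-s_n,\qquad |s_n-m_n|\le2\sqrt{m_nQ_n}.\tag{20}
$$

*Comparison with the inner simplex.* Since $\|P_A\hat a^*G_n\|^2\le(1-u)\mu_n$, (20) gives
$$
u\mu_n\le s_n+Q_n\le(\sqrt{m_n}+\sqrt{Q_n})^2.
$$
Thus $s_n\ge(u-e)\mu_n>0$ and $\sqrt{m_n}\ge(1-\delta)\sqrt{u\mu_n}$. Put $z_n=u\mu_n/m_n$. Using (20) once more, we get
$$
z_n\le1+3\delta,\qquad \frac{us_n}{m_n}\ge(u-e)\max(1-3\delta,z_n).\tag{21}
$$

*Comparison with the outer simplex.* For $\tau\ge0$, test $P_1\hat a^*$ on $W=G_n+\tau p_{n+1}$. Since $p_{n+1}=\mathbf 1_Ibp_n$ and $\hat ap_n\ge bp_n$, we have $\langle p_n,\hat a^*p_{n+1}\rangle\ge m_{n+1}$. Also $P_A\hat a^*W=P_A\hat a^*G_n$, and
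$$
\|\mathbf 1_I\hat a^*W\|^2\ge2\tau\langle p_n,\hat a^*W\rangle-\tau^2m_n.
$$
Insert these facts and (20) into $\|P_1\hat a^*W\|^2\le(1+u')(\mu_n+\tau^2m_{n+1})$. With $r_n=(1-u')m_{n+1}/m_n$, the result is
$$
(u'+e)\mu_n+s_n\ge2\tau j_n-\tau^2m_n(1-r_n).
$$
As $j_n>0$, this forces $r_n<1$. Maximize over $\tau$ and use $j_n^2/m_n\ge s_n$ to obtain
$$
\frac1{r_n}\ge1+\frac{s_n}{(u'+e)\mu_n}\qquad(n<2N).\tag{22}
$$

*The recursion.* Define $\kappa$ by $1+\kappa=q(u+u')/(u'+e)$. Since $z_{n+1}\ge qz_n/r_n$, (21) and (22) give
$$
z_{n+1}\ge qz_n+(1-q+\kappa)\max(1-3\delta,z_n).
$$
Suppose $\kappa>0$. The first entry of the maximum gives $z_N\ge(1-q^N)(1-3\delta)$, and the second gives $z_{2N}\ge(1+\kappa)^Nz_N$. But $z_{2N}\le1+3\delta$ and $q^N\le1/L$. Therefore
$$
\kappa\ll\frac{\delta+1/L}{N}\ll\frac1{L\beta}.
$$
For either sign of $\kappa$, we conclude that
$$
D=\frac{u'}{u+u'}=\frac q{1+\kappa}-\frac e{u+u'}\ge\beta^2-O(1/L).\qquad∎
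$$

### 5. Proof of the main results

*Proof of Theorem 1.* Let $\eta=2\varepsilon/(1+\varepsilon)\in[\varepsilon,2\varepsilon]$. If $\varepsilon\le k^{-\theta}$, apply Propositions 9 and 11 with $\theta/2$ in place of $\theta$ and with $y=\eta$. They give
$$
D(\eta)=\beta(\eta)^2+O(1/L)=\beta(\varepsilon)^2+O(1/L).
$$
The asymptotic formula follows from (2) and (3).

For $\varepsilon\ge k^{-\theta}$, it suffices by (3) to show that $D(\eta)\ge1-2\theta$. If $\eta\le1/(\theta L)$, this follows from Proposition 11 with $y=k^{-\theta}$. Otherwise, (5) and Lemma 3 give
$$
\lambda_k(1-\eta,1)\le\lambda_{k-1}(1-\eta,1-\eta)+1\le(1-\eta)M_k+1.
$$
Hence $D(\eta)\ge1-1/(\eta M_k)\ge1-2\theta$. ∎

*Proof of Corollary 2.* Take $\theta=1/5$, which is less than $1-1/\sqrt2$. Theorem 1 gives $M_{k,\varepsilon}<M_k$ for $\varepsilon\ge k^{-1/5}$. For smaller $\varepsilon$, write $\varepsilon=x\varepsilon_k$ and $s=\log(x+k^{-1/\sqrt2})$. Then $\log(1+\varepsilon kL)=L/\sqrt2+s$ lies in $[0,L]$, and Theorem 1 reads
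$$
M_{k,\varepsilon}-M_k=x\varepsilon_k\Bigl(-\bigl(2\sqrt2+2s/L\bigr)s+O(1)\Bigr),\qquad \sqrt2\le2\sqrt2+2s/L\le2+\sqrt2 .
$$
For large $k$, the outer bracket is at least $1$ when $x\le c_1$ and is negative when $x\ge c_2$, for suitable constants $c_1,c_2$. This proves the first assertion.

The gain at $x=c_1$ is at least $c_1\varepsilon_k$. For $x\le c_2$, the gain is at most $O(\varepsilon_k\,x(1+|\log x|))$, and $x(1+|\log x|)\to0$ as $x\to0$. This proves the second assertion.

Finally, $\varepsilon_k$ is decreasing and regularly varying in $k$, with index $-1/(2+\sqrt2)$. It satisfies $\varepsilon_k\sim\varepsilon/(2+\sqrt2)$ when $k\sim K(\varepsilon)$. The third assertion therefore follows from the first, except for finitely many $k$. For those, Proposition 9 gives $D(\eta)<1/2$ once $\varepsilon$ is small. ∎
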